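# A spectral plank theorem and sensor placement for semilinear parabolic systems over symmetric convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interface observer of Liu, Zhou, Han and Peng estimates the state of a semilinear heat equation in $\Omega\subset\mathbb R^d$ from its values on a set $\Sigma$. It converges for every $L$-Lipschitz nonlinearity exactly when the first Dirichlet eigenvalue of $\Omega\setminus\Sigma$ exceeds $L$. We ask how few hyperplanes, in arbitrary position, achieve this. First, for every degree and every $d\ge2$, we find the largest first eigenvalue of a ball minus the zero set of a polynomial, together with all maximizers. It follows that a centrally symmetric convex domain of minimal width $w$ needs $w\sqrt L/\pi+O(d)$ hyperplanes. For such domains with $d=2,3$, equidistant parallel hyperplanes are optimal to within one hyperplane for every $L$. On the square, tilting can save that one line. Finally, symmetry cannot be dropped: on regular simplices with $d\ge7$, a graded grid beats all parallel layouts by a constant factor as $L\to\infty$.

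## 1. Introduction

### 1.1. Background

Finite-dimensional observer-based designs for semilinear heat equations, such as [10, 15], come with an upper bound on the admissible Lipschitz constant. Liu et al. [11] handle any Lipschitz constant by measuring the state on interfaces that cut the domain into cells with large first eigenvalues. On the unit square they compare grids of horizontal and vertical sensor lines, and find that equidistant lines in a single direction are best [11, Section 2.3]. That comparison relies on the cells being rectangles. It leaves open whether oblique lines, triangular grids or curved sensors do substantially better.

If eigenvalues are replaced by inradii, this becomes the plank problem solved by Bang [2]; see also [3]. Ball [1] proved that $M$ hyperplanes always leave uncut a copy of a symmetric convex body scaled by $1/(M+1)$. Glazyrin, Karasev and Polyanskii [5] proved that the unit ball contains a point at distance at least $1/M$ from the zeros of any polynomial of degree $M$.

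For eigenvalues, these theorems give the right order but the wrong constant. On the unit cube, [1] gives a cell with $\sqrt{\lambda_1}\le\pi\sqrt d\,(M+1)$, whereas parallel hyperplanes achieve only about $\pi(M+1)$.

A related problem is to maximize the first eigenvalue over connected planar obstacles of prescribed length or perimeter [7, 14]. Tilli and Zucco [14] showed that combs are asymptotically optimal. Length does not settle our question, because oblique lines can be longer. On the unit square, Pólya's perimeter inequality [12] gives only $\sqrt{\lambda_1}\le\pi(\sqrt2M+2)$. To our knowledge, the sharp constant has not been determined before.

### 1.2. Problem formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Consider

$$
\partial_tz=\Delta z+f(z)\ \text{ in }\Omega,\qquad z=U\ \text{ on }\partial\Omega,\qquad h=z|_\Sigma. \tag{1.1}
$$

Here $U$ is a known input, $h$ is the measurement, and $f$ is $L$-Lipschitz with $L>0$ and $f(0)=0$.

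The sensor set has *degree at most $M$* if $\Sigma=\Omega\cap\{P=0\}$ for a nonzero real polynomial $P$ with $\deg P\le M$. A union of $M$ hyperplanes is the main example.

In the original variable, the observer of [11] is

$$
\partial_t\hat z=\Delta\hat z+f(\hat z)\ \text{ in }\Omega\setminus\Sigma,\qquad \hat z=U\ \text{ on }\partial\Omega,\qquad \hat z=h\ \text{ on }\Sigma. \tag{1.2}
$$

Call $\Sigma$ *$L$-admissible* if $\|z-\hat z\|\to0$ for all such $f$ and all initial states. Let $M_*(L)$ be the least number of hyperplanes that form an $L$-admissible set. Let $M_\parallel(L)$ be the least number when the hyperplanes must be parallel. We ask how large $M_*(L)$ is, and how far below $M_\parallel(L)$ it can be.

### 1.3. Novelties and Contributions

1. We determine the exact optimum and all optimizers among sensor sets of degree at most $M$ in a ball (Theorem 5). This is an eigenvalue counterpart of the polynomial plank theorem of [5].
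2. For centrally symmetric convex domains, we determine $M_*(L)$ up to an additive constant depending only on $d$. For $d=2,3$ the uncertainty is at most one hyperplane (Theorem 6). If nonlocal nonlinearities are allowed, the lower bound holds for every observer, with a loss of three hyperplanes (Theorem 7).
3. We show that the layout of [11] is not always optimal on the square (Proposition 9). On regular simplices with $d\ge7$, parallel layouts are not even asymptotically optimal (Theorem 8).

### 1.4. Organization

Section 2 proves the eigenvalue theorem, and Section 3 applies it to sensor placement. Section 4 returns to the square of [11]. Section 5 lists what remains open.

### 1.5. Notation

The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a bounded open set $D$, $\lambda_1(D)$ is the first Dirichlet eigenvalue of $-\Delta$. We put $\lambda(\Sigma)=\lambda_1(\Omega\setminus\Sigma)$. This is the smallest first eigenvalue among the *cells*, that is, the components of $\Omega\setminus\Sigma$.

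The inradius of $\Omega$ is $\rho$, and $w$ is the least width of a slab containing $\Omega$. The ball of radius $R$ about the origin is $B_R$. The $m$-th positive zero of the Bessel function $J_\alpha$ is $j_{\alpha,m}$. We set

$$
\nu=\tfrac d2-1,\qquad c_d=\max\{2,\tfrac{d+1}2\},\qquad E_\alpha(r)=r^{-\alpha}J_\alpha(r).
$$

## 2. State Estimation with Sensors of Given Degree

### 2.1. Preliminaries

We use the following classical facts.

**Proposition 1.** *Let $\alpha\ge0$.*

**(1)** *Bessel functions [16]. The function $E_\alpha$ is even and entire, its positive zeros are simple, and $|E_\alpha(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}$. It satisfies*

$$
E_\alpha''+\frac{2\alpha+1}rE_\alpha'+E_\alpha=0. \tag{2.1}
$$

*As $r\to\infty$,*

$$
J_\alpha(r)=\sqrt{2/(\pi r)}\,\cos\left(r-\tfrac{\alpha\pi}2-\tfrac\pi4\right)+O(r^{-3/2}).
$$

*The same formula holds for $J_\alpha'$ with $-\sin$ in place of $\cos$.*

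**(2)** *Bessel zeros [16, Chapter XV]. The sequence $j_{\alpha,m}-m\pi$ tends to $(\alpha/2-1/4)\pi$. It is nondecreasing if $\alpha\ge1/2$ and nonincreasing if $\alpha\le1/2$.*

**(3)** *Spherical harmonics [13, Chapter IV]. A homogeneous polynomial of degree $M$ is a sum of terms $|x|^{M-\ell}Y(x)$, where $M-\ell\ge0$ is even and $Y$ is harmonic and homogeneous of degree $\ell$. For such $Y$ and $r=|x|$,*

$$
\Delta\big(Y(x)g(r)\big)=Y(x)\Big(g''+\frac{2(\nu+\ell)+1}rg'\Big). \tag{2.2}
$$

**(4)** *Paley–Wiener–Schwartz theorem [8, Theorem 7.3.1]. If $W$ is entire on $\mathbb C^d$ and $|W(\zeta)|\le C(1+|\zeta|)^Ne^{|\operatorname{Im}\zeta|}$, then the Fourier transform of $W|_{\mathbb R^d}$ is supported in $\overline{B_1}$.*

For a trajectory $z\in C([0,\infty);L^2(\Omega))$, we interpret (1.2) through the error $\epsilon=z-\hat z$. It is the weak solution of

$$
\partial_t\epsilon=\Delta\epsilon+f(z)-f(z-\epsilon),\qquad \epsilon(t)\in H^1_0(\Omega\setminus\Sigma).
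$$

The next estimate is essentially the one in the proof of [11, Theorem 2].

**Proposition 2.** *We have $\|\epsilon(t)\|\le e^{-(\lambda(\Sigma)-L)t}\|\epsilon(0)\|$. The set $\Sigma$ is $L$-admissible if and only if $\lambda(\Sigma)>L$.*

*Proof.* Testing the equation with $\epsilon$ gives $\frac12\frac d{dt}\|\epsilon\|^2\le(L-\lambda(\Sigma))\|\epsilon\|^2$. Equality holds when $f(z)=Lz$ and $\epsilon(0)$ is a first eigenfunction of $\Omega\setminus\Sigma$. ∎

### 2.2. Test Function Design

Fix $M=2k+\sigma$ with $k\ge0$ and $\sigma\in\{0,1\}$, and put

$$
\mu=\nu+\sigma,\qquad j_m=j_{\mu,m},\qquad R=\beta_M:=j_{\mu,k+1},
$$

$$
\Pi(r)=\prod_{m=1}^k(r^2-j_m^2),\qquad G(r)=\frac{E_\mu(r)}{\Pi(r)}.
$$

The function $G$ is even and entire, and $|G(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}$. Its zeros in $[0,\infty)$ are exactly the $j_m$ with $m\ge k+1$. We will insert $F(x)=P(x)G(|x|)$ into the form

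$$
Q(F)=\int_{B_R}\big(|\nabla F|^2-F^2\big)\,dx.
$$

The idea of multiplying $P$ by a radial function with its first zeros removed is taken from [5]. There the multiplier is trigonometric, and the argument studies a maximum point of $|F|$. Bessel functions with zeros divided out also occur in Fourier extremal problems [4, 6].

We need an integral inequality, and $F$ generally just fails to be square integrable. We deal with this by subtracting a solution of the Helmholtz equation with the same leading behavior at infinity.

**Lemma 3.** *Let $\deg P\le M$. If $M$ is odd, assume that $P$ has mean zero on every sphere centered at the origin. Then $F=PG$ satisfies*

$$
\int_{B_R}|\Delta F|^2\le\int_{B_R}F^2\qquad\text{and}\qquad Q(F)\le0. \tag{2.3}
$$

*If $Q(F)=0$, then $P=Y(x)\Pi(|x|)$ with $Y$ homogeneous of degree $\sigma$.*

*Proof.* We may assume $P\ne0$.

*Step 1: the outer shells.* For $m\ge k+1$, let $A_m=\{j_m<|x|<j_{m+1}\}$. The Dirichlet Laplacian on $A_m$ splits according to the degree $\ell$ of spherical harmonics. Its lowest eigenvalue in degree $\ell$ increases strictly with $\ell$, because the angular term is $\ell(\ell+d-2)/r^2$.

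In degree $\sigma$, the functions $YE_\mu$ are eigenfunctions with eigenvalue $1$, by (2.1) and (2.2). Since $E_\mu$ has one sign on $(j_m,j_{m+1})$, they form the lowest eigenspace in that degree.

The function $F$ vanishes on $\partial A_m$ and has no component of degree below $\sigma$. Hence

$$
\int_{A_m}\big(|\Delta F|^2-F^2\big)\ge0\qquad(m\ge k+1). \tag{2.4}
$$

*Step 2: behavior at infinity.* Write the homogeneous part of $P$ of degree $M$, which may be zero, as

$$
P_M=\sum_{i=0}^k|x|^{2(k-i)}Y_i,
$$

with $Y_i$ harmonic and homogeneous of degree $\sigma+2i$. Define

$$
V(x)=\sum_{i=0}^k(-1)^iY_i(x)E_{\mu+2i}(|x|),\qquad W=F-V.
$$

By (2.1) and (2.2), $\Delta V+V=0$. In polar coordinates $x=r\theta$,

$$
F=r^{-\nu}J_\mu(r)\,\frac{P(r\theta)}{r^\sigma\Pi(r)},\qquad V=r^{-\nu}\sum_{i=0}^k(-1)^iJ_{\mu+2i}(r)Y_i(\theta).
$$

Uniformly in $\theta$, the fraction equals $\sum_iY_i(\theta)+O(r^{-1})$, and its $r$-derivative is $O(r^{-2})$. By Proposition 1(1), the function $(-1)^iJ_{\mu+2i}-J_\mu$ and its derivative are $O(r^{-3/2})$. Therefore

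$$
|V|+|\partial_rV|=O(r^{-(d-1)/2}),\qquad |W|+|\partial_rW|=O(r^{-(d+1)/2}). \tag{2.5}
$$

In particular, $W\in L^2(\mathbb R^d)$.

*Step 3: Fourier support.* The functions $G$ and $E_{\mu+2i}$ are even. Thus $W$ extends to an entire function when $|x|^2$ is replaced by $\zeta\cdot\zeta=\sum_i\zeta_i^2$. Moreover,

$$
\big(\operatorname{Im}\sqrt{\zeta\cdot\zeta}\big)^2=\tfrac12\big(|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\big)\le|\operatorname{Im}\zeta|^2.
$$

By Proposition 1(4), the unitary Fourier transform $\widehat W$ is supported in $\overline{B_1}$. In particular, $\Delta W\in L^2(\mathbb R^d)$.

*Step 4: comparison.* Since $\Delta V=-V$,

$$
|\Delta F|^2-F^2=|\Delta W|^2-W^2-2V(\Delta W+W).
$$

Green's formula and (2.5) give

$$
\int_{B_r}V(\Delta W+W)=\int_{\partial B_r}(V\partial_rW-W\partial_rV)=O(r^{-1}).
$$

Using (2.4) and Plancherel's theorem, we obtain

$$
\int_{B_R}\big(|\Delta F|^2-F^2\big)\le\lim_{m\to\infty}\int_{B_{j_m}}\big(|\Delta F|^2-F^2\big)=\int_{B_1}(|\xi|^4-1)|\widehat W|^2\,d\xi\le0. \tag{2.6}
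$$

Since $F=0$ on $\partial B_R$, we also have

$$
\int_{B_R}|\nabla F|^2\le\|F\|_{L^2(B_R)}\|\Delta F\|_{L^2(B_R)}.
$$

This proves (2.3).

If $Q(F)=0$, the last inequality forces equality in (2.6), so $W=0$. Then $F$ is a Dirichlet eigenfunction of $A_{k+1}$ with eigenvalue $1$. By Step 1, $F=YE_\mu$ there, with $Y$ of degree $\sigma$. Hence $P=Y\Pi$. ∎

When $M$ is odd, Step 1 does not apply to the radial part of $P$. We handle that part by applying Lemma 3 to a spherical harmonic of degree two.

**Lemma 4.** *Let $M=2k+1$, and let $p\ne0$ be a polynomial in one variable with $\deg p\le k$. Then $Q\big(p(|x|^2)G\big)<0$.*

*Proof.* Here $\mu=d/2\ge1$. All integrals in this proof are over $(0,R)$. Put

$$
q_\alpha(g)=\int(g'^2-g^2)\,r^{2\alpha+1}\,dr.
$$

Let $g$ be smooth and even with $g(R)=0$, and let $Y\ne0$ be harmonic and homogeneous of degree $\ell$. By (2.2) and integration by parts,

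$$
Q(Yg)=\|Y\|_{L^2(\partial B_1)}^2\,q_{\nu+\ell}(g).
$$

We must therefore show that $q_{\mu-1}(g)<0$ for $g=p(r^2)G$.

Since $\Pi(0)\ne0$, we can write $p(r^2)=c\,\Pi(r)+r^2\tilde p(r^2)$ with $\deg\tilde p\le k-1$. If $k=0$, then $\tilde p=0$. Thus

$$
g=cE+r^2v,\qquad E=E_\mu,\quad v=\tilde p(r^2)G.
$$

Lemma 3, applied to $x_1x_2\,\tilde p(|x|^2)$, gives $q_{\mu+1}(v)\le0$. Integration by parts then yields

$$
q_{\mu-1}(r^2v)=q_{\mu+1}(v)-4\mu\int v^2r^{2\mu+1}\le-4\mu\int v^2r^{2\mu+1}. \tag{2.7}
$$

This proves the lemma when $c=0$.

Now let $c\ne0$. By (2.1), $E''+\frac{2\mu-1}rE'+E=-\frac2rE'$. Hence

$$
\int\big(E'\,(r^2v)'-E\,r^2v\big)r^{2\mu-1}=2\int E'v\,r^{2\mu}.
$$

Combine this with (2.7) and the inequality $4cE'\,rv-4\mu(rv)^2\le c^2E'^2/\mu$. We get

$$
q_{\mu-1}(g)\le\frac{c^2}\mu\int\big((\mu+1)E'^2-\mu E^2\big)r^{2\mu-1}.
$$

Equation (2.1) also gives

$$
\big(r^{2\mu}(E'^2+E^2)\big)'=-2r^{2\mu-1}\big((\mu+1)E'^2-\mu E^2\big).
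$$

Since $R$ is a simple zero of $E$, we conclude that

$$
q_{\mu-1}(g)\le-\frac{c^2}{2\mu}R^{2\mu}E'(R)^2<0. \qquad ∎
$$

### 2.3. Optimal Sensors on Balls

**Theorem 5.** *Let $d\ge2$ and $M=2k+\sigma$ with $\sigma\in\{0,1\}$. For every nonzero real polynomial $P$ with $\deg P\le M$,*

$$
\lambda_1\big(B_\rho\setminus\{P=0\}\big)\le\frac{\beta_M^2}{\rho^2},\qquad \beta_M=j_{\nu+\sigma,\,k+1}. \tag{2.8}
$$

*Equality holds if and only if*

$$
P(x)=Y(x)\prod_{m=1}^k\Big(|x|^2-\rho^2\,\frac{j_{\nu+\sigma,m}^2}{\beta_M^2}\Big),
$$

*where $Y$ is a nonzero constant for even $M$ and a nonzero linear form for odd $M$. Furthermore,*

$$
\beta_M\le\frac\pi2(M+c_d). \tag{2.9}
$$

*Proof.* By scaling, take $\rho=R=\beta_M$. Let $D=B_R\setminus\{P=0\}$. The function $F=PG$ is smooth, is not identically zero on $D$, and vanishes on $\partial D$. Hence $F\in H^1_0(D)$, and (2.8) follows once $Q(F)\le0$.

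For even $M$, this is Lemma 3. For odd $M$, write $P=p(|x|^2)+P_1$, where $p(r^2)$ is the mean of $P$ over $\partial B_r$. Then $\deg p\le k$, and $P_1$ has zero spherical means. The cross term in $Q$ vanishes, so

$$
Q(F)=Q\big(p(|x|^2)G\big)+Q(P_1G)\le0
$$

by Lemmas 3 and 4.

If $\lambda_1(D)=1$, then $Q(F)=0$. In the odd case Lemma 4 forces $p=0$, and in both cases Lemma 3 gives $P=Y\Pi$. Conversely, suppose $P=Y\Pi$. Then the components of $D$ are the nodal domains of the eigenfunction $YE_\mu$, so each has first eigenvalue $1$.

It remains to prove (2.9). If $\mu\ge1/2$, Proposition 1(2) gives

$$
\beta_M\le\Big(k+1+\frac\mu2-\frac14\Big)\pi=\frac\pi2\Big(M+\frac{d+1}2\Big).
$$

Otherwise $d=2$, $M$ is even and $\mu=0$. Then $\beta_M\le k\pi+j_{0,1}<\frac\pi2(M+2)$, since $j_{0,1}<\pi$. ∎

**Remark 1.** Among all unions of $k$ spheres or other quadrics in a ball, the unique best sensor set is the nodal set of the $(k+1)$-st radial eigenfunction. The distance problem behaves differently: it has many extremizers, including parallel hyperplanes and unions of cylinders [5, Remark 1.9].

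## 3. Sensor Placement Strategy

### 3.1. Symmetric Convex Domains

**Theorem 6.** *Every $L$-admissible set of degree at most $M$ satisfies $M>2\rho\sqrt L/\pi-c_d$. Moreover,*

$$
\frac{2\rho\sqrt L}\pi-c_d<M_*(L)\le M_\parallel(L)\le\Big\lceil\frac{w\sqrt L}\pi\Big\rceil-1. \tag{3.1}
$$

*If $\Omega$ is convex and centrally symmetric, then $2\rho=w$. If in addition $d\in\{2,3\}$, then for every $L>0$,*

$$
\Big\lfloor\frac{w\sqrt L}\pi\Big\rfloor-1\le M_*(L)\le M_\parallel(L)\le\Big\lceil\frac{w\sqrt L}\pi\Big\rceil-1. \tag{3.2}
$$

*Proof.* Apply Theorem 5 to a largest ball in $\Omega$. By Proposition 2 and domain monotonicity, an admissible set satisfies

$$
\sqrt L<\sqrt{\lambda(\Sigma)}\le\frac{\pi(M+c_d)}{2\rho}.
$$

This is the lower bound.

For the upper bound, divide a slab of width $w$ containing $\Omega$ into $M+1$ equal slabs. Each cell lies in a bounded box with one side of length $w/(M+1)$. Hence $\lambda(\Sigma)>\pi^2(M+1)^2/w^2$, and the layout is admissible as soon as $M+1\ge w\sqrt L/\pi$.

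Now let $\Omega$ be convex and symmetric about $0$, and put $r=\operatorname{dist}(0,\partial\Omega)$. The supporting hyperplanes at a nearest boundary point and at its opposite are tangent to $B_r$. Thus $w\le2r\le2\rho\le w$. Finally, (3.2) follows because $c_2=c_3=2$ and $M_*(L)$ is an integer. ∎

**Remark 2.** On symmetric convex domains with $d=2,3$, the parallel layout is exactly optimal whenever $w\sqrt L/\pi$ is an integer. To require a decay rate greater than $\kappa\ge0$, replace $L$ by $L+\kappa$ in Theorem 6.

### 3.2. Other Observers

The estimate in Proposition 2 uses only that $f$ is $L$-Lipschitz as a map of $L^2(\Omega)$. The observer (1.2) therefore also handles nonlocal nonlinearities, which are considered for boundary control in [9]. For this larger class, nearly the same lower bound holds for every observer.

**Theorem 7.** *Let $\Sigma$ have degree at most $M$, where $M\le2\rho\sqrt L/\pi-c_d-3$. Then there is a linear operator $f$ on $L^2(\Omega)$, of norm at most $L$, for which (1.1) has a nonzero steady state with $U=0$ and $h=0$. For this $f$, no observer driven by $(U,h)$ converges for all initial states of the plant.*

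*Proof.* Translate so that $B_\rho\subset\Omega$, and let $P$ define $\Sigma$. Let $M'$ be the even number in $\{M+2,M+3\}$. Take $R$ and $G$ from Section 2.2 for the degree $M'$. By (2.9), $R\le\rho\sqrt L$. Set

$$
F(y)=(R^2-|y|^2)\,P(y/\sqrt L)\,G(|y|).
$$

Define $u(x)=F(\sqrt L\,x)$ for $|x|<R/\sqrt L$, and $u=0$ elsewhere.

Both $F$ and $\nabla F$ vanish on $\partial B_R$. Hence $u$ is a nonzero $C^1$ function in $H^2(\Omega)\cap H^1_0(\Omega)$, and it vanishes on $\Sigma$. The first inequality in (2.3) gives $\|\Delta u\|\le L\|u\|$. Thus the operator

$$
f(v)=-\frac{\langle v,u\rangle}{\|u\|^2}\,\Delta u
$$

has norm at most $L$, and $\Delta u+f(u)=0$. The trajectories $z\equiv u$ and $z\equiv0$ have the same input and output, so one estimate cannot converge to both. ∎

**Remark 3.** For nonlocal nonlinearities on symmetric convex domains with $d=2,3$, no change of observer or layout saves more than four hyperplanes over the parallel layout. For pointwise nonlinearities, our lower bounds concern the observer (1.2) only.

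### 3.3. Simplices

Bang's theorem holds for every convex body. One might therefore expect $M_*(L)\sim w\sqrt L/\pi$ without any symmetry assumption. This is false.

**Theorem 8.** *On every bounded convex domain, $M_\parallel(L)\sim w\sqrt L/\pi$ as $L\to\infty$. On a regular simplex in $\mathbb R^d$,*

$$
\limsup_{L\to\infty}\frac{M_*(L)}{M_\parallel(L)}\le\frac{\sqrt3}2\cdot\frac{d+1}d,
$$

*and the right-hand side is less than $1$ for $d\ge7$.*

*Proof.* *Step 1: parallel layouts.* Let $\Omega\supset B_\rho$ be convex, and fix $\eta\in(0,1)$. Then $(1-\eta)\Omega+B_{\eta\rho}\subset\Omega$.

Take $M$ parallel hyperplanes with unit normal $\theta$. The projection of $(1-\eta)\Omega$ onto the direction $\theta$ contains an open interval of length $b=(1-\eta)w/(M+1)$ that misses them all. Choose a point of $(1-\eta)\Omega$ that projects to the midpoint of this interval.

Put $\delta=\eta\rho/\sqrt d$. Center a box at the chosen point, with side $\min\{b,\delta\}$ along $\theta$ and all other sides $\delta$. This box lies in one cell, so

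$$
\lambda(\Sigma)\le\frac{\pi^2(M+1)^2}{(1-\eta)^2w^2}+\frac{\pi^2d}{\delta^2}.
$$

Since $\eta$ is arbitrary, this and (3.1) prove the first assertion.

*Step 2: the width of the simplex.* Put $n=d+1$ and realize the simplex as

$$
\Omega=\Big\{x\in(0,\infty)^n:\ \sum_ix_i=1\Big\}.
$$

Let $\theta$ be a unit vector with $\sum_i\theta_i=0$. The width in the direction $\theta$ is $\max_i\theta_i-\min_i\theta_i$. The numbers $\theta_i$ have variance $1/n$, and a variance is at most a quarter of the squared range. Hence $w\ge2/\sqrt n$.

*Step 3: a graded grid.* For an integer $N\ge1$, put

$$
a=\frac3{2n},\qquad \tau(s)=a-a\Big(1-\frac sN\Big)^{2/3},\qquad K=\frac{9N^2}{4a^3}=\frac{2n^3N^2}3.
$$

Use the $M=nN$ hyperplanes $x_i=\tau(j)$, for $1\le i\le n$ and $1\le j\le N$.

The function $\tau$ is increasing and convex on $[0,N]$, and $(\tau')^{-2}=K(a-\tau)$ on $[0,N)$. The gaps $b_j=\tau(j)-\tau(j-1)$ therefore satisfy

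$$
b_j\le b_N=aN^{-2/3},\qquad b_j^{-2}\ge K\big(a-\tau(j)\big).
$$

Fix a cell $C$. Put $\gamma_i=b_j^{-2}$ if $\tau(j-1)<x_i<\tau(j)$ on $C$, and put $\gamma_i=0$ if $x_i>a$ on $C$. In both cases,

$$
\gamma_i\ge K\big(a-x_i-aN^{-2/3}\big)\qquad(x\in C).
$$

Summing over $i$ and using $\sum_ix_i=1$ gives

$$
\sum_i\gamma_i\ge\frac{n^3N^2}3\big(1-3N^{-2/3}\big). \tag{3.3}
$$

*Step 4: the eigenvalue of a cell.* Let $v_i=e_i-\frac1n(1,\dots,1)$. These vectors are tangent to $\Omega$, and the gradient within $\Omega$ satisfies $|\nabla u|^2=\sum_i(v_i\cdot\nabla u)^2$.

Along $s\mapsto x+sv_i$, the coordinate $x_i$ changes at rate $1-1/n$. The one-dimensional Poincaré inequality on these lines gives

$$
\int_C(v_i\cdot\nabla u)^2\ge\pi^2\Big(1-\frac1n\Big)^2\gamma_i\int_Cu^2,\qquad u\in H^1_0(C).
$$

Summing and using (3.3), we obtain

$$
\lambda(\Sigma)\ge\frac{\pi^2(n-1)^2}{3n}\,M^2\big(1-3N^{-2/3}\big).
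$$

Hence

$$
M_*(L)\le(1+o(1))\,\frac{\sqrt{3n}}{n-1}\cdot\frac{\sqrt L}\pi.
$$

By Steps 1 and 2, the upper limit of $M_*/M_\parallel$ is at most $\sqrt3\,n/(2(n-1))$. This is less than $1$ when $n^2-8n+4>0$, and so for all $n\ge8$. ∎

**Remark 4.** Corners are not responsible for this effect. The same grid is admissible on every subdomain of the simplex. For $d\ge7$, it therefore also beats parallel layouts asymptotically on smooth convex subdomains whose width is close enough to that of the simplex.

## 4. Illustrative Example

### 4.1. Bounds on the unit square

On the unit square, $w=1$ and $\rho=1/2$. The table compares the value of $\lambda(\Sigma)$ for the layout of [11] with two upper bounds valid for any $M$ lines. Entries are rounded to one decimal.

| $M$ | Layout of [11]: $\pi^2((M+1)^2+1)$ | Theorem 5: $4\beta_M^2$ | From [1]: $2\pi^2(M+1)^2$ |
|---|---|---|---|
| 1 | 49.3 | 58.7 | 79.0 |
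| 2 | 98.7 | 121.9 | 177.7 |
| 3 | 167.8 | 196.9 | 315.8 |
| 9 | 996.8 | 1085.1 | 1973.9 |

The simulation in [11, Section 4] has $L=100$ and uses one sensor line. By (3.2), $M_*(100)\in\{2,3\}$. Thus no single line, in any position, guarantees convergence for that Lipschitz class.

### 4.2. Saving one line by tilting

**Proposition 9.** *On $\Omega=(-\frac12,\frac12)^2$, every line $\Sigma=\{x_2=\kappa x_1\}$ with $0<\kappa<1$ has $\lambda(\Sigma)>5\pi^2$. Thus one line suffices for $L=5\pi^2$, whereas axis-parallel layouts need two.*

*Proof.* The map $x\mapsto-x$ exchanges the two cells. Let $\phi$ be a first eigenfunction of one cell, extended by zero, and put $u(x)=\phi(x)-\phi(-x)$. The Rayleigh quotient of $u$ is $\lambda(\Sigma)$.

Since $u$ is odd, it is orthogonal to the first eigenfunction of the square. Hence $\lambda(\Sigma)$ is at least the second eigenvalue, $5\pi^2$. Equality would force

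$$
u=\cos(\pi x_1)\cos(\pi x_2)\big(a\sin(\pi x_1)+b\sin(\pi x_2)\big).
$$

As $u$ vanishes on $\Sigma$, we would have $a\sin(\pi t)+b\sin(\pi\kappa t)=0$ on an interval. This gives $a=b=0$, a contradiction.

Finally, one axis-parallel line leaves a cell containing a $\frac12\times1$ rectangle, whose first eigenvalue is $5\pi^2$. ∎

## 5. Conclusion

We solved the placement problem exactly for sensors of given degree in a ball. As a consequence, parallel hyperplanes are optimal for the observer (1.2) on centrally symmetric convex domains, up to $O(d)$ hyperplanes in general and up to one for $d=2,3$. On regular simplices with $d\ge7$, they lose a constant factor for large $L$.

Two questions remain open.

1. Are parallel layouts asymptotically optimal on every convex domain when $2\le d\le6$? We do not know the answer for the equilateral triangle.
2. On the square, does the layout of [11] maximize $\lambda(\Sigma)$ among all arrangements of $M$ lines once $M$ is large? Proposition 9 shows that it does not for $M=1$.

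## References

[1] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104:535–543, 1991.

[2] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

[3] A. Bezdek and K. Bezdek. A solution of Conway's fried potato problem. *Bull. London Math. Soc.*, 27:492–496, 1995.

[4] H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.*, 157:689–714, 2003.

[5] A. Glazyrin, R. Karasev, and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. *Int. Math. Res. Not.*, 2023. arXiv:2112.05382.

[6] D. Gorbachev, V. Ivanov, and S. Tikhonov. Uncertainty principles for eventually constant sign bandlimited functions. *SIAM J. Math. Anal.*, 52, 2020.

[7] A. Henrot and D. Zucco. Optimizing the first Dirichlet eigenvalue of the Laplacian with an obstacle. arXiv:1702.01307.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

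[9] I. Karafyllis and M. Krstic. Small-gain-based boundary feedback design for global exponential stabilization of 1-D semilinear parabolic PDEs. arXiv:1809.04039.

[10] H. Lhachemi and C. Prieur. Global output feedback stabilization of semilinear reaction-diffusion PDEs. *IFAC-PapersOnLine*, 55(26):53–58, 2022.

[11] K. Liu, H.-C. Zhou, Z.-J. Han, and X. Peng. Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain. arXiv:2601.11948, 2026.

[12] G. Pólya. Two more inequalities between physical and geometrical quantities. *J. Indian Math. Soc.*, 24:413–419, 1960.

[13] E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

[14] P. Tilli and D. Zucco. Asymptotics of the first Laplace eigenvalue with Dirichlet regions of prescribed length. *SIAM J. Math. Anal.*, 45:3266–3282, 2013.

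[15] P. Wang and E. Fridman. Constructive boundary observer-based control of high-dimensional semilinear heat equations. arXiv:2512.05547, 2025.

[16] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, 2nd edition, 1944.
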